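\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{myprop}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bX}{\mathbf X}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\Dic}{\mathcal D}
\newcommand{\Popt}{P_{\mathrm{opt}}}
\newcommand{\Plin}{P_{\mathrm{lin}}}
\newcommand{\Pst}{P_{\mathrm{st}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Local Sensor Collaboration With Memory for Parameter Tracking Using Energy Harvesting Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking of a stationary scalar autoregressive parameter by collaborating energy harvesting sensors with unlimited batteries and a linear receiver. Zhang, Liu, Sharma and Varshney gave an online policy that asymptotically matches the best constant collaboration matrix. We show that this benchmark is strictly suboptimal whenever the parameter is correlated in time and the mean end-to-end gain can be made nonzero. The loss can be an arbitrarily large factor. We replace the benchmark by the optimum over all local policies, in which each sensor transmits arbitrary causal functions of its own measurements. For receivers that converge to a time-invariant filter, this optimum is the limit of a sequence of semidefinite programs. For arbitrary linear receivers, the same limit is exact if the channel gains are deterministic and is within a factor of two otherwise. We construct online policies that approach this limit, obey the battery constraint in every slot, and need neither a consensus protocol nor a permanent energy margin. Among linear local policies with convergent receivers, filters of order $n$ are within a factor $1+\pi^2|\alpha|/((1-|\alpha|)^2(n+2)^2)$ of optimal on every network, where $\alpha$ is the state transition coefficient. If the parameter and the measurements are jointly Gaussian, this guarantee also holds against nonlinear local policies.
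\end{abstract}

\section{Introduction}
Sensor networks that draw energy from their surroundings can follow a physical quantity for a long time, provided that no node spends energy before harvesting it. In this paper, we consider sensors that share signals with their neighbors and then transmit to a fusion center (FC) over a coherent multiple access channel (MAC). We ask how small the long-run mean squared error (MSE) at the FC can be.

Power allocation for amplify-and-forward estimation over a coherent MAC was studied in \cite{xiao}, and its tracking version in \cite{leong,jiang}. Linear collaboration on a given topology was optimized in \cite{kar}. In \cite{liu}, a sequence of collaboration matrices was designed by local optimization for temporally correlated parameters. In \cite{cheng}, collaboration and compression were designed jointly for sequential estimation. These designs are memoryless, since each transmission is a linear combination of current measurements.

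Our starting point is the work of Zhang, Liu, Sharma and Varshney \cite{zhang}. They computed the best constant matrix $\mathbf W^*$ whose mean energy use stays a margin $\eta>0$ below the harvesting rate. Their online policy scales $\mathbf W^*$ by a factor on which all sensors agree in each slot. Their main result \cite[Theorem 1]{zhang} states that the online estimate and the estimate under $\mathbf W^*$ are asymptotically equal in mean square. It leaves open whether another policy has a smaller error.

Filtering before a noisy channel goes back to Costas \cite{costas}. The closest work to our offline analysis is that of Johannesson, Rantzer, Bernhardsson and Ghulchak \cite{joh}. For one linear time-invariant encoder, additive noise and one power constraint, they obtained a convex problem in the product of the encoder and the decoder, and recovered both by spectral factorization. We borrow this substitution and factorization. They also showed that optimal filters generally have infinite order, and asked whether the loss from approximating them can be bounded. (The preprint \cite{gattami} asserts that memoryless encoders are optimal among linear ones on a single link. We do not use that assertion, and the example in Section~\ref{sec:num} is at odds with it over long horizons.) In contrast to \cite{joh}, we have many encoders with separate observations and batteries, random gains, and policies that may be nonlinear and time varying.

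We keep the sensing, channel and energy equations of \cite{zhang}. Under the assumptions of Section~\ref{sec:ps}, our contributions are the following.
\begin{itemize}
\item We characterize the least MSE $\Popt$ of local policies with a convergent linear receiver as a limit of semidefinite programs (SDPs). Other linear receivers gain nothing if the channel gains are deterministic, and at most a factor of two otherwise.
\item We prove the online--offline equivalence of \cite{zhang} with limits arbitrarily close to $\Popt$. Each sensor consults only its own battery.
\item For linear policies, we bound the relative loss of order-$n$ filters by an explicit $O(n^{-2})$ term that depends only on $\alpha$ and $n$. This answers the question in \cite{joh} for zero-delay tracking of a first-order source in white noise.
\item We show that two extra filter taps already beat every deterministic memoryless design when $\alpha\neq0$ and the mean end-to-end gain can be made nonzero. With recursive filters the gain can be arbitrarily large.
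\end{itemize}

Section~\ref{sec:ps} describes the model. Section~\ref{sec:off} solves the offline problem, and Section~\ref{sec:on} gives the online policy and the main theorem. Section~\ref{sec:cmp} compares it with memoryless collaboration, Section~\ref{sec:num} works out an example, and Section~\ref{sec:con} concludes. Proofs are collected in the appendices.

\section{Problem Statement}\label{sec:ps}
\subsection{Sensor collaboration via coherent MAC}
There are $N$ sensors, of which the first $M$ transmit to the FC. We write $[N]=\{1,\dots,N\}$. As in \cite{zhang},
\begin{equation}\label{eq:model}
\theta_k=\alpha\theta_{k-1}+\tau_k,\quad
\mathbf x_k=\mathbf h_k\theta_k+\boldsymbol\epsilon_k,\quad
\mathbf z_k=\mathbf W_k\mathbf x_k+\boldsymbol\kappa_k,\quad
y_k=\mathbf g_k^T\mathbf z_k+\varsigma_k ,
\end{equation}
with $|\alpha|<1$. Here $\mathbf x_k\in\mathbb R^N$ holds the measurements, $\mathbf z_k\in\mathbb R^M$ holds the collaborative signals, and the FC observes $y_k$. The matrix $\mathbf W_k$ is supported on a fixed set of $L$ links $(i,j)$, from sensor $j$ to sensor $i$, which includes $(i,i)$ for every $i\le M$. The gains have means $\mathbf h,\mathbf g$ and covariances $\boldsymbol\Sigma_h,\boldsymbol\Sigma_g$. The noises have zero mean and covariances $\sigma_\tau^2>0$, $\boldsymbol\Sigma_\epsilon$, $\sigma_\kappa^2\mathbf I$ and $\sigma_\varsigma^2>0$.

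\emph{Assumption A1.} The six sequences $\tau_k,\mathbf h_k,\boldsymbol\epsilon_k,\boldsymbol\kappa_k,\mathbf g_k,\varsigma_k$, $k\in\mathbb Z$, are i.i.d.\ and mutually independent. The parameter is stationary, with variance $s=\sigma_\tau^2/(1-\alpha^2)$, and $x_{k,j}\ne0$ almost surely (a.s.).

We do not assume Gaussian distributions. The network starts operating at $k=1$.

\subsection{Transmission cost and energy flow}
Let $u_k(i,j)=W_k(i,j)x_{k,j}$ be the signal on link $(i,j)$, and collect these signals in $\bu_k\in\mathbb R^L$. The energy spent and the energy stored by sensor $i$ are
\begin{equation}\label{eq:energy}
T_{k,i}=\sum_{m\ne i}u_k(m,i)^2+1_{\{i\le M\}}z_{k,i}^2,\qquad
S_{k+1,i}=(S_{k,i}-T_{k,i})^++H_{k,i},
\end{equation}
where $H_{k,i}\ge0$ is the harvest and $S_{1,i}\ge0$ is a constant.

\emph{Assumption A2.} The harvests are independent of the sequences in A1, $\E H_{k,i}=\mu_i$, and $K^{-1}\sum_{k\le K}H_{k,i}\to\mu_i$ a.s. Moreover, $b_i:=\mu_i-1_{\{i\le M\}}\sigma_\kappa^2>0$.

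The last condition is also necessary for the offline problem of \cite{zhang} to be feasible.

\subsection{Problem formulation}
The FC uses a linear receiver $\hat\theta_k=\sum_{t=1}^kD_{k,t}y_t$ with deterministic coefficients. The problem posed in \cite{zhang} is to minimize
\begin{equation}\label{eq:obj}
\limsup_{K\to\infty}\bar P_K,\qquad \bar P_K=\frac1K\sum_{k=1}^K\E(\theta_k-\hat\theta_k)^2,
\end{equation}
subject to $T_{k,i}\le S_{k,i}$ for all $k$ and $i$. Its offline version requires only that
\begin{equation}\label{eq:avg}
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E T_{k,i}\le\mu_i,\qquad i\in[N].
\end{equation}
Let $\Pst$ be the least steady-state MSE of a constant matrix satisfying \eqref{eq:avg}, under the recursive linear minimum MSE estimator (R-LMMSE). The limit in \cite[Theorem 1]{zhang} is at least $\Pst$.

The online weights of \cite{zhang} depend on present and past measurements through the costs and the batteries. We make deliberate use of such dependence. Since $x_{k,j}\neq0$, choosing $W_k(i,j)$ is the same as choosing $u_k(i,j)$, and a sensor never has to form the quotient. We use the following classes.
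\begin{itemize}
\item A policy is \emph{local} if each $u_k(i,j)$ is a square-integrable function of $x_{1,j},\dots,x_{k,j}$ and of a variable $\Xi$ that is independent of the sequences in A1. The variable $\Xi$ may contain common randomness and all past and future harvests.
\item A local policy is \emph{linear} if these functions are linear in the measurements, with square-integrable coefficients depending on $\Xi$.
\item An online policy is \emph{admissible} if $T_{k,i}\le S_{k,i}$ always, $\bu_k$ is square integrable, $\mathbf z_k$ is independent of $\mathbf g_k$, and $\E\|\bu_k-\bu_k'\|^2\to0$ for some local policy $\bu'$. This leaves room for reactions to low batteries whose effect fades.
\item A receiver is \emph{convergent} if the sequences $(D_{t+j,t})_{j\ge0}$ lie in $\ell^2$ and converge in $\ell^2$ as $t\to\infty$. Stable time-invariant filters and the R-LMMSE of a constant matrix are examples.
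\end{itemize}

\section{Offline Optimization Problem}\label{sec:off}
Put $\xi_{k,i}=\sum_ju_k(i,j)$ for $i\le M$, let $\boldsymbol\xi_k\in\mathbb R^M$ collect these sums, and put $\xi_{k,i}=0$ for $i>M$. Define a vector $\mathbf a$ and positive semidefinite matrices $\mathbf Q_0,\dots,\mathbf Q_N$ by
\[
\mathbf a^T\bu_k=\mathbf g^T\boldsymbol\xi_k,\qquad
\bu_k^T\mathbf Q_0\bu_k=\boldsymbol\xi_k^T\boldsymbol\Sigma_g\boldsymbol\xi_k,\qquad
\bu_k^T\mathbf Q_i\bu_k=\sum_{m\ne i}u_k(m,i)^2+\xi_{k,i}^2 .
\]
Then $y_k=\mathbf a^T\bu_k+\nu_k$, where $\nu_k=(\mathbf g_k-\mathbf g)^T\boldsymbol\xi_k+\mathbf g_k^T\boldsymbol\kappa_k+\varsigma_k$. Under a local policy, the $\nu_k$ are independent and centered given $\Xi$ and the processes $\theta,\mathbf x$. Furthermore,
\begin{equation}\label{eq:noise}
\E\nu_k^2=\sigma_0^2+\E[\bu_k^T\mathbf Q_0\bu_k],\qquad
\E T_{k,i}=\E[\bu_k^T\mathbf Q_i\bu_k]+\mu_i-b_i,
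\end{equation}
where $\sigma_0^2=\sigma_\kappa^2\E\|\mathbf g_k\|^2+\sigma_\varsigma^2$.

\subsection{Collaboration filters}
A \emph{feature} on link $(i,j)$ is a centered square-integrable process $\phi_k=\psi(x_{k,j},\dots,x_{k-p+1,j})$. A \emph{dictionary} $\Dic$ is a finite list of features, collected in $\boldsymbol\phi_k\in\mathbb R^{L'}$. The linear dictionary $\Dic_0$ has the single feature $x_{k,j}$ on each link $(i,j)$. For $n\geq1$, the dictionary $\Dic_n$ adds on each link the centered indicators of all dyadic cubes in $[-n,n)^p$ with side between $2^{-n}$ and $1$, for $1\le p\le n$. These dictionaries are nested.

We write $\zeta=e^{\mathrm i\omega}$ for the unit delay and $\int$ for $\int_{-\pi}^{\pi}d\omega/(2\pi)$. A filter is a power series in $\zeta$ with real coefficients, and it is \emph{stable} if they decay geometrically. Given a vector $\bw(\zeta)$ of $L'$ stable filters, pass feature $l$ through $w_l$ and add the outputs on each link. Denote the resulting stationary link signals by $\bu_k[\bw]$.

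The process $\boldsymbol\phi_k$ is a centered function of the past of an i.i.d.\ sequence. By the zero--one law it is purely nondeterministic, so it has a spectral density $\boldsymbol\Gamma$, with $\E[\boldsymbol\phi_t\boldsymbol\phi_0^T]=\int\zeta^t\boldsymbol\Gamma$. Let $\mathbf B\in\{0,1\}^{L\times L'}$ assign features to links. With $\circ$ denoting the Hadamard product, put $\Om_i=(\mathbf B^T\mathbf Q_i\mathbf B)\circ\boldsymbol\Gamma\succeq0$ and
\[
q_i(\bw)=\E\big[\bu_k[\bw]^T\mathbf Q_i\bu_k[\bw]\big]=\int\bw^*\Om_i\bw,\qquad
F(\bv)=\E\big(\theta_k-\mathbf a^T\bu_k[\bv]\big)^2 .
\]
The function $F$ is a convex quadratic. By \eqref{eq:noise}, the filters $\bw$ and a stable receiver $D(\zeta)$ have stationary MSE
\begin{equation}\label{eq:mse}
\mathcal M(\bw,D)=F(D\bw)+\big(\sigma_0^2+q_0(\bw)\big)\int|D|^2 .
\end{equation}
We call the stable pair $(\bw,D)$ \emph{feasible} if $q_i(\bw)\le b_i$ for all $i\in[N]$.

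The \emph{offline policy} of a feasible pair runs the filters from time $1$, replacing by zero every feature value that needs earlier data. We denote its signals by $\bu_k',\boldsymbol\xi_k',\mathbf z_k',y_k',\hat\theta_k'$. The difference $\bu_k'-\bu_k[\bw]$ decays geometrically in $L^2$. Hence this policy is local, satisfies \eqref{eq:avg}, and has MSE tending to $\mathcal M(\bw,D)$.

For $\Dic_0$ these quantities are explicit. The noise $\mathbf x_k-\mathbf h\theta_k$ is white and uncorrelated with $\theta$, with covariance $\mathbf R=\boldsymbol\Sigma_\epsilon+s\boldsymbol\Sigma_h$. Let $n_l$ be the sender on link $l$, and put $\tilde h_l=h_{n_l}$, $\tilde R_{ll'}=R_{n_ln_{l'}}$, $\mathbf c=\mathbf a\circ\tilde{\mathbf h}$ and $\Om_R=(\mathbf a\mathbf a^T)\circ\tilde{\mathbf R}$. With $\Theta(\omega)=\sigma_\tau^2/|1-\alpha\zeta|^2$,
\begin{equation}\label{eq:lin}
\Om_i=\Theta\,\mathbf Q_i\circ(\tilde{\mathbf h}\tilde{\mathbf h}^T)+\mathbf Q_i\circ\tilde{\mathbf R},\qquad
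F(\bv)=\int\big(\Theta|1-\mathbf c^T\bv|^2+\bv^*\Om_R\bv\big).
\end{equation}

\subsection{Semidefinite formulation}
The function \eqref{eq:mse} is not convex. We pass to variables that represent $\bv=D\bw$, $r=\int|D|^2$, $d=|D|^2/r$ and $\bX=r\bw\bw^*$:
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize}& F(\bv)+\int\tr(\Om_0\bX)+\sigma_0^2r\\[1mm]
\text{subject to}& \int\tr(\Om_i\bX)\le rb_i\ \ (i\in[N]),\qquad \int d=1,\qquad r>0,\\[1mm]
&\boldsymbol\Phi(\omega):=\begin{bmatrix}\bX&\bv\\ \bv^*&d\end{bmatrix}\succeq0\quad\text{for all }\omega .
\end{array}
\end{equation}
Here $\boldsymbol\Phi=\sum_{|t|\le n}\boldsymbol\Phi_t\zeta^t$ is Hermitian with real coefficients, and $\bv$ contains no negative powers of $\zeta$.

By the matrix Fej\'er--Riesz theorem \cite{dum}, the last constraint holds exactly when $\boldsymbol\Phi=\mathbf Z^*\mathbf G\mathbf Z$, where $\mathbf Z=[\mathbf I,\zeta\mathbf I,\dots,\zeta^n\mathbf I]^T$ and $\mathbf G\succeq0$ is a constant matrix of size $(n+1)(L'+1)$. Thus \eqref{eq:sdp} is a finite SDP. It involves the covariances of $(\theta_k,\boldsymbol\phi_k)$ only up to lag $n$. Its infimum $P_n(\Dic)$ is nonincreasing in both $n$ and $\Dic$, so we may define
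\[
\Plin=\lim_{n\to\infty}P_n(\Dic_0),\qquad \Popt=\lim_{n\to\infty}P_n(\Dic_n)\le\Plin .
\]
The first proposition shows that no rank condition is needed to return from \eqref{eq:sdp} to filters.

\begin{myprop}\label{p:ext}
Every feasible point of \eqref{eq:sdp} with objective value $V$ yields a feasible pair with $\mathcal M(\bw,D)\le V$. The receiver $D$ is a polynomial of degree at most $n$, and the entries of $\bw$ are rational of order at most $n$.
\end{myprop}
\textbf{Proof}: Given in Appendix~\ref{a:ext}.\done

The converse applies to policies that need not be linear or stationary.

\begin{myprop}\label{p:conv}
Let a local policy satisfy \eqref{eq:avg}. If the receiver is convergent, or if $\boldsymbol\Sigma_g=\mathbf 0$, then $\liminf_K\bar P_K\ge\Popt$. For every linear receiver, $\liminf_K\bar P_K\ge\Popt/2$. For linear policies, both bounds hold with $\Plin$ in place of $\Popt$. If $(\theta_k,\mathbf x_k)$ is a Gaussian process, then $\Popt=\Plin$.
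\end{myprop}
\textbf{Proof}: Given in Appendix~\ref{a:conv}.\done

We next bound the memory that linear policies need.

\begin{myprop}\label{p:mem}
For every $n\ge0$, we have $P_n(\Dic_0)\le(1+\varepsilon_n)\Plin$, where
\[
\varepsilon_n=\frac{2|\alpha|}{(1-|\alpha|)^2}\Big(1-\cos\frac{\pi}{n+2}\Big)\le\frac{\pi^2|\alpha|}{(1-|\alpha|)^2(n+2)^2}.
\]
\end{myprop}
\textbf{Proof}: Given in Appendix~\ref{a:mem}.\done

\section{Collaboration With Memory: from Offline to Online Solution}\label{sec:on}
Fix a feasible pair $(\bw,D)$. Let $e_i$ be the stationary mean of $\sum_{m\ne i}u_k(m,i)^2$, and let $f_i$ be that of $\xi_{k,i}^2$. Then $e_i+f_i=q_i(\bw)\le b_i$. If $e_i=0$, we set the filters from sensor $i$ to other sensors to zero, which changes no stationary signal.

We build a reserve by spending slightly less than is harvested, an idea used in \cite{sharma,ozel,zhang}. One difficulty is that a silent sensor can raise a neighbor's cost, because signals may cancel on the MAC. To keep such failures from spreading, each sensor divides its battery into two bookkeeping accounts, with an arbitrary initial split. Let $\eta_k\in(0,1/2]$ be deterministic and nonincreasing, and put $\gamma_k=1-\eta_k$.

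\medskip
\noindent\textbf{Algorithm 1} (sensor $i$, slot $k$).
\begin{enumerate}
\item Send the signals $\gamma_ku_k'(m,i)$, $m\ne i$, if the first account can pay for all of them. Otherwise send none.
\item If $i\le M$, add $\gamma_ku'_k(i,i)$ to the noisy sum received from the neighbors. Send the result to the FC if the second account can pay for it. Otherwise stay silent.
\item Credit the fraction $\gamma_ke_i/\mu_i$ of $H_{k,i}$ to the first account and the remainder to the second.
\end{enumerate}
The FC applies $D$ to $y_k$ and is not told about silences. Silence in step 2 is an action within \eqref{eq:model}: it is the choice of $W_k(i,i)$ that makes $z_{k,i}=0$.

\begin{lemma}\label{l:on}
For every feasible pair there is a deterministic sequence $\eta_k\to0$ for which Algorithm 1 is admissible, a.s.\ withholds only finitely many transmissions, and satisfies $\E(y_k-y_k')^2\to0$.
\end{lemma}
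\textbf{Proof}: Given in Appendix~\ref{a:on}.\done

\begin{theorem}\label{t:main}
Assume A1 and A2.
\begin{enumerate}
\item For every $P>\Popt$, problem \eqref{eq:sdp} with $\Dic_n$ and $n$ large enough yields filters for which Algorithm 1, with a suitable $\eta_k\to0$, satisfies $T_{k,i}\le S_{k,i}$ for all $k,i$ and
\begin{equation}\label{eq:main}
\lim_{k\to\infty}\E(\hat\theta_k-\hat\theta_k')^2=0,\qquad \lim_{k\to\infty}\E(\theta_k-\hat\theta_k)^2\le P .
\end{equation}
\item For every $n$ and every $P>(1+\varepsilon_n)\Plin$, the same holds with linear filters of order at most $n$. If $(\theta_k,\mathbf x_k)$ is a Gaussian process, then $\Plin=\Popt$.
\item The infimum of \eqref{eq:obj} over admissible online policies and stable time-invariant receivers equals $\Popt$.
\item If $\alpha\ne0$ and $\mathbf g^T\mathbf W\mathbf h\ne0$ for some $\mathbf W$ supported on the links, then $\Popt\le\Plin<\Pst$. The ratio $\Pst/\Plin$ is unbounded over instances of the model.
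\end{enumerate}
\end{theorem}
\textbf{Proof}: Given in Appendix~\ref{a:main}.\done

\begin{remark}
The first limit in \eqref{eq:main} holds for any receiver with $|D_{k,t}|\le C\lambda^{k-t}$, $\lambda<1$, including the R-LMMSE. Taking $\bw$ constant therefore gives the conclusion of \cite[Theorem 1]{zhang} for Algorithm 1, with zero margin and without consensus.
\end{remark}

\begin{remark}
The filters for $\Dic_0$ use only second-order statistics, whereas those for $\Dic_n$ use the joint law of the parameter and the measurements. The sequence $\eta_k$ depends on the speed of convergence in the laws of large numbers. If this speed is unknown, one may take $\eta_k\equiv\eta$. The same proof then gives equivalence to the pair $((1-\eta)\bw,D/(1-\eta))$, whose MSE is at most $\mathcal M(\bw,D)/(1-\eta)^2$.
\end{remark}

\section{Comparison With Memoryless Sensor Collaboration}\label{sec:cmp}
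A constant matrix is a constant filter $\bw\in\mathbb R^L$ on $\Dic_0$, and $\mathbf c^T\bw=\mathbf g^T\mathbf W\mathbf h$. The FC then sees $\mathbf c^T\bw\,\theta_k$ in uncorrelated white noise. Define
\[
J(\bw)=\frac{(\mathbf c^T\bw)^2}{\bw^T\Om_R\bw+q_0(\bw)+\sigma_0^2},\qquad
\varphi(P)=\frac1P-\frac1{\alpha^2P+\sigma_\tau^2}.
\]
By the Kalman recursion, the steady-state filtering error $P\in(0,s]$ solves $\varphi(P)=J(\bw)$. On $(0,s]$ we have $\alpha^2P+\sigma_\tau^2\ge P$, so differentiation shows that $\varphi$ is strictly decreasing and convex. Hence $\varphi(\Pst)=J_{\mathrm{st}}$, where $J_{\mathrm{st}}$ is the maximum of $J$ subject to $q_i(\bw)\le b_i$, $i\in[N]$. The maximum exists because $\sum_{i\in[N]}q_i$ is positive definite on $\mathbb R^L$.

\begin{myprop}\label{p:cmp}
Suppose that $\mathbf c\neq\mathbf 0$.
\begin{enumerate}
\item Every deterministic sequence $\mathbf W_k$ satisfying \eqref{eq:avg} has $\liminf_K\bar P_K\ge\Pst$ with every linear receiver.
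\item Let $\alpha\ne0$, and let $(\bw,D)$ be an optimal constant matrix with its steady-state R-LMMSE. There is a polynomial $G$ of degree two such that $(G\bw,D/G)$ is stable, uses the same mean energy at every sensor, and has MSE strictly below $\Pst$.
\end{enumerate}
\end{myprop}
\textbf{Proof}: Given in Appendix~\ref{a:cmp}.\done

Thus no deterministic schedule of collaboration matrices improves on $\Pst$, while storing two past measurements does.

\section{A Numerical Example}\label{sec:num}
Take $N=M=1$, $h_k=g_k=1$, $\epsilon_k=\kappa_k=0$, Gaussian $\tau_k$, and $s=\sigma_\varsigma^2=\mu_1=1$. Let $0<\alpha<1$ and $\delta=1-\alpha^2$. Then $J_{\mathrm{st}}=1$ and $\Pst=\sqrt\delta/(1+\sqrt\delta)$.

For $0<\beta<\rho<1$, put $G=(1-\rho\zeta)/(1-\beta\zeta)$, $w=G/(\int|G|^2\Theta)^{1/2}$ and $D=1/w$. This pair is feasible, and
\begin{equation}\label{eq:ex}
\mathcal M(w,D)=\int|G|^2\Theta\int|G|^{-2}
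=\Big[1-\frac{2\alpha(\rho-\beta)}{1-\alpha\beta}+\frac{(\rho-\beta)^2(1+\alpha\beta)}{(1-\beta^2)(1-\alpha\beta)}\Big]\Big[1+\frac{(\rho-\beta)^2}{1-\rho^2}\Big].
\end{equation}
The following rounded values come from these formulas. The filters have not been optimized.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$\alpha$&$\rho$&$\beta$&$\Pst$&$\mathcal M(w,D)$\\\hline
0.99&0.95&0.65&0.124&0.100\\
0.999&0.99&0.85&0.043&0.023\\
0.9999&0.998&0.93&0.0139&0.0049\\\hline
\end{tabular}
\end{center}

To see that the gain is unbounded, choose $1-\rho=\delta^{2/3}$ and $1-\beta=\delta^{1/3}$. The second factor in \eqref{eq:ex} is then at most $2$. Since $1-\rho\zeta=(1-\rho)+\rho(1-\zeta)$ and $|1-\zeta|\le2|1-\alpha\zeta|$, the first factor is at most
\[
\frac{2(1-\rho)^2}{(1-\beta)^2}+\frac{8\delta}{1-\beta^2}\le10\,\delta^{2/3}.
\]
Proposition~\ref{p:conv} gives $\Plin\le20\,\delta^{2/3}$. Since $\Pst\ge\sqrt\delta/2$, the ratio $\Pst/\Plin$ tends to infinity as $\alpha\to1$.

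\section{Conclusion}\label{sec:con}
We determined the least tracking error of local collaboration policies with convergent linear receivers, and approached it online under real-time energy constraints. For a correlated parameter and a nonzero mean end-to-end gain, it lies strictly below the limit in \cite{zhang}.

Several questions remain. With random channel gains, nonconvergent receivers are settled only up to a factor of two. We have no convergence rate for $P_n(\Dic_n)$ in non-Gaussian models, and we have not shown that the order $n^{-2}$ is tight. Our converse does not cover nonlinear receivers, channel state information, feedback, or sensors that keep processing what they hear from their neighbors.

\appendices
\section{Proof of Proposition~\ref{p:ext}}\label{a:ext}
By the Fej\'er--Riesz theorem, $rd=|D|^2$ for a real polynomial $D$ of degree at most $n$ with no zeros in the open unit disk. Put $\bw=\bv/D$. Wherever $d>0$, the Schur complement of $\boldsymbol\Phi$ gives
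\[
r\bw\bw^*=\bv\bv^*/d\preceq\bX .
\]
Thus $\bw$ is bounded on the unit circle, and any zeros of $D$ there cancel. So $\bw$ has no poles in the closed disk and is stable. The same inequality gives $rq_i(\bw)\le\int\tr(\Om_i\bX)$ for $0\le i\le N$. Feasibility and $\mathcal M(\bw,D)\le V$ follow from \eqref{eq:mse} and \eqref{eq:sdp}.\done

\section{Proof of Proposition~\ref{p:conv}}\label{a:conv}
Fix $K$, and let $\avg$ denote an average over an index in $[K]$. Put
\[
r_t=\sum_{k=t}^KD_{k,t}^2,\quad \bar r=\avg_t r_t,\quad q_{i,t}=\E[\bu_t^T\mathbf Q_i\bu_t],\quad
\bar F=\avg_k\E\Big(\theta_k-\sum_{t=1}^kD_{k,t}\mathbf a^T\bu_t\Big)^2 .
\]
By \eqref{eq:noise} and \eqref{eq:avg},
\begin{equation}\label{eq:split}
\bar P_K=\bar F+\avg_t r_tq_{0,t}+\sigma_0^2\bar r,\qquad \avg_tq_{i,t}\le b_i+o(1)\quad(i\in[N]).
\end{equation}
Let $p_t\ge0$ be weights with $p_t>0$ whenever $r_t>0$, and with $\avg_t r_t/p_t\le1$, where $0/0=0$. We claim that
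\begin{equation}\label{eq:key}
\Popt\le\bar F+\avg_tp_tq_{0,t}+\sigma_0^2\max_{i\in[N]}\frac{\avg_tp_tq_{i,t}}{b_i}.
\end{equation}

\emph{Step 1: policies over a dictionary.} Suppose that $\bu_t=\bu_t[\bw^{(t)}]$ for $t\le K$, where the $\bw^{(t)}$ are deterministic polynomial filters on some $\Dic_m$. Define
\[
D^{(t)}=\sum_{k=t}^KD_{k,t}\zeta^{k-t},\qquad \bv^{(k)}=\sum_{t=1}^kD_{k,t}\zeta^{k-t}\bw^{(t)} .
\]
Then $\sum_tD_{k,t}\bu_t=\bu_k[\bv^{(k)}]$, so $\bar F=\avg_kF(\bv^{(k)})$ by stationarity. Exchanging the order of summation gives
\[
\bv:=\avg_k\bv^{(k)}=\avg_tD^{(t)}\bw^{(t)},
\]
and $F(\bv)\le\bar F$ by convexity. Now set
\[
\boldsymbol\Phi=\frac1K\sum_{t:\,r_t>0}\mathbf f_t\mathbf f_t^*,\qquad
\mathbf f_t=\begin{bmatrix}\sqrt{p_t}\,\bw^{(t)}\\ \overline{D^{(t)}}/\sqrt{p_t}\end{bmatrix}.
\]
This is a positive semidefinite trigonometric polynomial with real coefficients and upper right block $\bv$. Its diagonal blocks satisfy $\int\tr(\Om_i\bX)\le\avg_tp_tq_{i,t}$ for $0\le i\le N$, and $\int d=\avg_tr_t/p_t\le1$. Add a nonnegative constant to $d$ so that $\int d=1$. The result is feasible in \eqref{eq:sdp}, at some finite order, for every $r$ above the maximum in \eqref{eq:key}. This proves \eqref{eq:key} for such policies. If $m=0$, it proves \eqref{eq:key} with $\Plin$ on the left.

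\emph{Step 2: general local policies.} Let $\Pi$ be an orthogonal projection in $L^2$ whose range contains every $\theta_k$. Replacing each link signal by its image under $\Pi$ increases neither $\bar F$ nor any $q_{i,t}$. Indeed, these quantities are sums of squared norms of linear combinations of the $\theta_k$ and the link signals.

Take $\Pi Y=\E[Y\mid\theta,\mathbf x]-\E Y$, conditioning on the entire processes. Since $\Xi$ is independent of them, $\Pi u_t(i,j)$ is a centered function of $x_{1,j},\dots,x_{t,j}$. Indicators of dyadic cubes span a dense subspace of $L^2$ for any Borel probability measure on $\mathbb R^t$. Hence $\Pi\bu_1,\dots,\Pi\bu_K$ are $L^2$ limits of signals of the form treated in Step 1. For fixed $K$ and $p_t$, the right side of \eqref{eq:key} is continuous in $L^2$. This proves \eqref{eq:key}.

For a linear policy, $\Pi u_t(i,j)$ is linear with deterministic coefficients, so Step 1 applies with $m=0$.

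In the Gaussian case, project once more, onto the closed linear span $\mathcal H$ of all $\theta_k$ and $x_{k,j}$. Every element of $\mathcal H$ is a linear combination of $x_{1,j},\dots,x_{t,j}$ plus a centered variable independent of them. The projection onto $\mathcal H$ of a function of these measurements is therefore a linear combination of them. Step 1 again applies with $m=0$. In both cases \eqref{eq:key} holds with $\Plin$ on the left.

\emph{Step 3: choice of weights.} For a convergent receiver, take $p_t=r_t$. Let $r_\infty$ be the squared $\ell^2$ norm of the limiting response. We have $r_t\le\sum_{j\ge0}D_{t+j,t}^2$, and this bound does not depend on $K$ and tends to $r_\infty$. Hence $\limsup_K\avg_tr_tq_{i,t}\le r_\infty b_i$ for $i\in[N]$. For each fixed $j_0$, we also have $r_t\ge\sum_{j\le j_0}D_{t+j,t}^2$ when $t\le K-j_0$, which gives $\liminf_K\bar r\ge r_\infty$. Thus \eqref{eq:split} and \eqref{eq:key} yield $\Popt\le\bar P_K+o(1)$.

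If $\boldsymbol\Sigma_g=\mathbf 0$, then $q_{0,t}=0$. The choice $p_t=\bar r$ gives $\Popt\le(1+o(1))\bar P_K$.

In general, take $p_t=2\min(r_t,\bar r)$. If $\bar r>0$, then $r_t/p_t\le(1+r_t/\bar r)/2$, so these weights are allowed. If $\bar r=0$, they are trivially allowed. Using $p_t\le2r_t$ in the second term of \eqref{eq:key} and $p_t\le2\bar r$ in the third gives $\Popt\le(2+o(1))\bar P_K$.

The same three arguments apply with $\Plin$ for linear policies, and for all local policies in the Gaussian case. In that case, applying the first one to the offline policies from Proposition~\ref{p:ext} gives $\Plin\le P_n(\Dic_n)$ for every $n$. Hence $\Plin=\Popt$.\done

\section{Proof of Proposition~\ref{p:mem}}\label{a:mem}
We first show that, for all real $\omega$ and $t$,
\begin{equation}\label{eq:smooth}
\frac{\Theta(\omega+t)+\Theta(\omega-t)}{2\Theta(\omega)}\le1+\frac{2|\alpha|(1-\cos t)}{(1-|\alpha|)^2}.
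\end{equation}
Let $p=1+\alpha^2-2\alpha\cos\omega$, and let $p_\pm$ be the same expression at $\omega\pm t$. Then
\[
\frac{\Theta(\omega\pm t)}{\Theta(\omega)}=\frac p{p_\pm}=1+\frac{p-p_\pm}{p}+\frac{(p-p_\pm)^2}{pp_\pm}.
\]
The average of the middle terms is $-2\alpha\cos\omega\,(1-\cos t)/p$, which is at most $2|\alpha|(1-\cos t)/(1+|\alpha|)^2$. For the last terms, put $\psi=\omega\pm t/2$. Then $(p-p_\pm)^2=8\alpha^2(1-\cos t)\sin^2\psi$. Taking an imaginary part shows that
\[
pp_\pm=\big|e^{-\mathrm i\psi}-2\alpha\cos(t/2)+\alpha^2e^{\mathrm i\psi}\big|^2\ge(1-\alpha^2)^2\sin^2\psi .
\]
Inequality \eqref{eq:smooth} now follows from
\[
\frac{2|\alpha|}{(1+|\alpha|)^2}+\frac{8\alpha^2}{(1-\alpha^2)^2}=\frac{2|\alpha|}{(1-|\alpha|)^2}.
\]

We use the classical Fej\'er--Korovkin kernel \cite{kor},
\[
\mathcal K(t)=\frac2{n+2}\Big|\sum_{j=0}^n\sin\frac{(j+1)\pi}{n+2}\,e^{\mathrm ijt}\Big|^2 .
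\]
It is even, nonnegative and of degree $n$, with $\int\mathcal K=1$ and $\int\mathcal K(t)\cos t=\cos(\pi/(n+2))$. By \eqref{eq:smooth}, $\mathcal K*\Theta\le(1+\varepsilon_n)\Theta$. By \eqref{eq:lin}, it follows that $\mathcal K*\Om_i\preceq(1+\varepsilon_n)\Om_i$.

Let $(\boldsymbol\Phi,r)$ be feasible for $\Dic_0$ at any order. Then $\mathcal K*\boldsymbol\Phi$ is positive semidefinite, has real coefficients, and has degree at most $n$. The convolution preserves $\int d$ and introduces no negative powers into $\bv$. For $0\le i\le N$,
\[
\int\tr\big(\Om_i(\mathcal K*\bX)\big)=\int\tr\big((\mathcal K*\Om_i)\bX\big)\le(1+\varepsilon_n)\int\tr(\Om_i\bX).
\]
Jensen's inequality gives
\[
F(\mathcal K*\bv)\le\int\big((\mathcal K*\Theta)|1-\mathbf c^T\bv|^2+\bv^*\Om_R\bv\big)\le(1+\varepsilon_n)F(\bv).
\]
Therefore $(\mathcal K*\boldsymbol\Phi,(1+\varepsilon_n)r)$ is feasible at order $n$, and its objective value is at most $1+\varepsilon_n$ times the original one. Taking the infimum over $(\boldsymbol\Phi,r)$ proves the claim.\done

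\section{Proof of Lemma~\ref{l:on}}\label{a:on}
The two accounts are nonnegative and add up to $S_{k,i}$. Hence $T_{k,i}\le S_{k,i}$ in every slot.

\emph{Step 1: choice of $\eta_k$.} Consider the finitely many sequences
\[
H_{k,i}-\mu_i,\qquad \sum_{m\ne i}u_k'(m,i)^2-e_i,\qquad (\xi'_{k,i})^2-f_i,\qquad \xi'_{k,i}\kappa_{k,i},\qquad \kappa_{k,i}^2-\sigma_\kappa^2,
\]
the last three for $i\le M$. Their time averages tend to zero a.s. For the first, this is A2. For the others, the ergodic theorem applies with $\bu_k[\bw]$ in place of $\bu_k'$. The replacement does not change the limits, by the Cauchy--Schwarz inequality and the fact that $\sum_k\|\bu_k'-\bu_k[\bw]\|^2<\infty$ a.s.

Let $\Delta_k$ be one plus the largest absolute partial sum of these sequences up to time $k$. Then $\Delta_k/k\to0$ a.s. Choose $k_2<k_3<\cdots$ such that
\[
\Pr\Big(\sup_{k\ge k_m}\Delta_k/k>m^{-2}\Big)\le2^{-m}.
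\]
Set $\eta_k=1/m$ for $k_m\le k<k_{m+1}$, and $\eta_k=1/2$ for $k<k_2$. By the Borel--Cantelli lemma, $\Delta_k/(k\eta_k)\to0$ a.s. In particular, $k\eta_k\to\infty$. By summation by parts, a partial sum up to time $k$ of any of these sequences, taken with monotone weights in $[0,1]$, is at most $2\Delta_k$ in absolute value.

\emph{Step 2: finitely many silences.} An account can pay in slot $k$ if its credits before $k$ cover all its demands up to and including $k$. For the first account, the difference is
\[
\sum_{t<k}\frac{\gamma_te_i}{\mu_i}H_{t,i}-\sum_{t\le k}\gamma_t^2\sum_{m\ne i}u_t'(m,i)^2
\ge e_i\sum_{t\le k}\gamma_t\eta_t-C\Delta_k\ge\frac{e_ik\eta_k}2-C\Delta_k
\]
for a constant $C$. This tends to infinity if $e_i>0$. If $e_i=0$, there are no demands. So step 1 of the algorithm a.s.\ fails only finitely often in the whole network.

Consequently, the demand on the second account of sensor $i\le M$ equals $(\gamma_t\xi'_{t,i}+\kappa_{t,i})^2$ for all but finitely many $t$. Up to an a.s.\ finite random constant, its credits minus its demands are at least
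\[
\sum_{t\le k}\big(\mu_i-\gamma_te_i-\gamma_t^2f_i-\sigma_\kappa^2\big)-C\Delta_k\ge b_ik\eta_k-C\Delta_k\to\infty ,
\]
where we used $e_i+f_i\le b_i$. So step 2 also fails only finitely often. If $O_k$ is the event that some transmission is withheld in slot $k$, then $\Pr(O_k)\to0$.

\emph{Step 3: mean square convergence.} Put $Y_k=\|\bu_k'\|_1+\|\boldsymbol\kappa_k\|_1$. This variable is bounded by a stationary $L^2$ process plus a term tending to zero in $L^2$, so the $Y_k^2$ are uniformly integrable. Off $O_k$ we have $\bu_k=\gamma_k\bu_k'$. On $O_k$ every link signal, including the self-link signal that represents silence, is at most $Y_k$ in absolute value. Hence
\[
\E\|\bu_k-\bu_k'\|^2\le\eta_k^2\,\E Y_k^2+4L\,\E[Y_k^21_{O_k}]\to0 .
\]
The pair $(\mathbf z_k,\mathbf z_k')$ is independent of $\mathbf g_k$. So the policy is admissible, and
\[
\E(y_k-y_k')^2\le\E\|\mathbf g_k\|^2\,\E\|\mathbf z_k-\mathbf z_k'\|^2\to0 .
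\]
\done

\section{Proof of Theorem~\ref{t:main}}\label{a:main}
For part 1, take a feasible point of \eqref{eq:sdp} with value at most $P$, and apply Proposition~\ref{p:ext} and Lemma~\ref{l:on}. The receiver satisfies $|D_{k,t}|\le C\lambda^{k-t}$ for some $\lambda<1$, so
\begin{equation}\label{eq:transfer}
\|\hat\theta_k-\hat\theta_k'\|_{L^2}\le C\sum_{t=1}^k\lambda^{k-t}\|y_t-y_t'\|_{L^2}\to0 .
\end{equation}
The offline MSE tends to $\mathcal M(\bw,D)\le P$, which proves \eqref{eq:main}. Part 2 follows in the same way from Propositions~\ref{p:mem} and~\ref{p:conv}.

For part 3, the infimum is at most $\Popt$ by part 1. Conversely, let $\bu$ be admissible, with associated local policy $\bu'$. By \eqref{eq:energy}, $\sum_{k\le K}T_{k,i}\le S_{1,i}+\sum_{k<K}H_{k,i}$, so $\bu$ satisfies \eqref{eq:avg}. The cost $T_{k,i}$ is the squared norm of a fixed linear function of $(\bu_k,\boldsymbol\kappa_k)$. Minkowski's inequality therefore shows that $\bu'$ satisfies \eqref{eq:avg} too.

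We also have $\E(y_k-y_k')^2\to0$ whenever the pair $(\mathbf z_k,\mathbf z_k')$ is independent of $\mathbf g_k$. Admissibility gives independence only for each vector separately, so we argue by truncation. Fix $A>0$ and let $I_k=1_{\{\|\mathbf g_k\|\le A\}}$. Then
\[
\|y_k-y_k'\|_{L^2}\le A\|\mathbf z_k-\mathbf z_k'\|_{L^2}
+\|(1-I_k)\mathbf g_k\|_{L^2}\big(\|\mathbf z_k\|_{L^2}+\|\mathbf z_k'\|_{L^2}\big).
\]
The time averages of $\E\|\mathbf z_k\|^2$ and $\E\|\mathbf z_k'\|^2$ are bounded by \eqref{eq:avg}. Letting $K\to\infty$ and then $A\to\infty$ gives $K^{-1}\sum_{k\le K}\E(y_k-y_k')^2\to0$. The inequality in \eqref{eq:transfer} and Young's inequality give the same for $\hat\theta_k-\hat\theta_k'$. Hence the two policies have the same value of \eqref{eq:obj}, which is at least $\Popt$ by Proposition~\ref{p:conv}.

For part 4, the hypothesis on $\mathbf W$ means that $\mathbf c\ne\mathbf 0$. Proposition~\ref{p:cmp} gives a feasible linear pair with MSE below $\Pst$, and by Proposition~\ref{p:conv} this MSE is at least $\Plin$. Section~\ref{sec:num} shows that the ratio is unbounded.\done

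\section{Proof of Proposition~\ref{p:cmp}}\label{a:cmp}
1) Let $\bw_k$ be the vector of weights at time $k$. The least linear MSE $\Sigma_k\in(0,s]$ obeys
\[
\frac1{\Sigma_k}=\frac1{\alpha^2\Sigma_{k-1}+\sigma_\tau^2}+J(\bw_k),\qquad \Sigma_0=s .
\]
Summing over $k\le K$ and using $\Sigma_K\le s$ and the convexity of $\varphi$, we get $\varphi(\avg_k\Sigma_k)\le\avg_kJ(\bw_k)$.

Put $B(\bw)=\bw^T\Om_R\bw+q_0(\bw)$, a positive semidefinite quadratic form. Then
\[
J(\bw)=\max_{t\in\mathbb R}\big\{2t\,\mathbf c^T\bw-B(t\bw)-\sigma_0^2t^2\big\}.
\]
Let $t_k$ be the maximizer for $\bw_k$, and let $r=\avg_kt_k^2$. If $r=0$, then $\avg_kJ(\bw_k)=0$. Otherwise put $\bar\bw=r^{-1/2}\avg_kt_k\bw_k$. Convexity of $B$, with $t=\sqrt r$, gives $\avg_kJ(\bw_k)\le J(\bar\bw)$. The Cauchy--Schwarz inequality gives $q_i(\bar\bw)\le\avg_kq_i(\bw_k)\le b_i+o(1)$. Since $J(\lambda\bw)\le\lambda^2J(\bw)$ for $\lambda\ge1$, we obtain $J(\bar\bw)\le J_{\mathrm{st}}+o(1)$. The claim follows because $\varphi$ is strictly decreasing.

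2) The steady-state R-LMMSE is $D=D_0/(1-\rho\zeta)$, where $\rho=\alpha\Pst/(\alpha^2\Pst+\sigma_\tau^2)$. Since $J_{\mathrm{st}}>0$, we have $D_0\neq0$ and $0<\rho/\alpha<1$. Let $\chi(\omega)=\alpha\cos\omega-\cos2\omega$. Then
\[
\int\chi=0,\qquad \int\chi\Theta=s(\alpha^2-\alpha^2)=0,\qquad \int\chi|D|^2=\rho(\alpha-\rho)\int|D|^2>0 .
\]
For small $\varepsilon>0$, factor $1+\varepsilon\chi=|G|^2$, where $G$ is a real polynomial of degree two with no zeros in the closed unit disk. By \eqref{eq:lin}, $q_i(G\bw)=q_i(\bw)$ for $0\le i\le N$. The product of the sensor filters and the receiver is also unchanged. Finally,
\[
\int|D/G|^2=\big(1-\varepsilon\rho(\alpha-\rho)+O(\varepsilon^2)\big)\int|D|^2 .
\]
Since $\sigma_0^2>0$, the MSE \eqref{eq:mse} strictly decreases for small $\varepsilon$.\done

\end{document}
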